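# Maximal Convergence Order for Every Periodic Schedule of Function and Derivative Evaluations under a Lipschitz Second Derivative in Infinite Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast a deterministic algorithm with unlimited memory can solve $F(x)=0$ from values of $F$ and $F'$. The hypotheses are those under which Lin, Zhao, Šmarda, Khan, and Wu studied the deformed (midpoint) Newton method, with strict inequality in their criterion. Seven explicit maps of the plane give the maximal order of every periodic schedule of evaluations. The bounds are proved in infinite-dimensional Hilbert space, and the matching methods work in every Banach space. The order $3^n$ of $n$ midpoint steps cannot be raised, but for $n\ge2$ the maximal order with one derivative fewer is exactly $3^n-1$. We also find the maximal efficiency index when only evaluations are charged and a derivative has a positive cost not exceeding that of a function value. The midpoint method never attains it.

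## 1. Introduction

Let $X$ and $Y$ be Banach spaces, let $\Omega\subset X$ be open and convex, and consider the equation

$$F(x)=0,\qquad F:\Omega\to Y. \tag{1}$$

Newton's method reaches order two with one value of $F$ and one of $F'$ per step. One more value of $F'$ gives the third-order deformed Newton method, or midpoint method, of Traub [1] and Frontini and Sormani [2]:

$$y_n=x_n-F'(x_n)^{-1}F(x_n),\qquad x_{n+1}=x_n-F'\Big(\frac{x_n+y_n}{2}\Big)^{-1}F(x_n). \tag{2}$$

Its semilocal convergence is studied in [3–5]. Lin et al. [5] use a Lipschitz-type condition on $F''$ that unifies the Kantorovich and Smale settings. We ask how far (2) can be improved under that condition.

For smoother functions, Jarratt [6] obtains order four with the same number of evaluations. King [7] and Werner [8] obtain order $1+\sqrt2$ at Newton's cost by reusing the previous midpoint derivative. In the opposite direction, Colbrook [10] proved the Kung–Traub conjecture [9] for scalar methods without memory. Castro Marín [11] proved the bound $2^{n+m-1}$ for systems with $n$ function values and $m$ derivatives, also without memory. Bounds allowing memory appear in [12] for scalar equations and in [13] for operator equations, with the function and its derivatives evaluated at the same points. The lower bounds in [14] count the two kinds of evaluation separately, but they concern sublinear rates in convex optimization.

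We allow both unlimited memory and separate evaluation points, and find matching bounds for deterministic algorithms in infinite dimensions. The limit of a factor three per function value is elementary. The difficulty lies in the two possible uses of a derivative: at a midpoint it improves the current step, and near the solution it improves later steps. We determine how far one or two evaluations can serve both purposes.

Preserving earlier answers by successive perturbations is an idea of [12]. Hiding the solution in new orthogonal directions goes back to Nemirovsky and Yudin [15]; see also [16]. To our knowledge, the description by the maps (4) below and the resulting order and efficiency formulae are new.

## 2. Main Results

Let $L$ and $L'$ be positive, continuous, and nondecreasing on $[0,R)$, and put $g(t)=\eta-t+\int_0^t(t-u)L(u)\,du$. As in [5], assume that $g(R-)>0$ and that $\int_0^\alpha L(u)\,du=1$ for some $\alpha<R$. Put $\beta=\int_0^\alpha uL(u)\,du$. We assume $0<\eta<\beta$, so the least positive root $r_1$ of $g$ is less than $\alpha$.

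Let the open ball $S(x_0,\alpha)$ lie in $\Omega$. Denote by $\mathcal F$ the class of twice differentiable operators with $F'(x_0)$ invertible and

$$\begin{gathered}\|F'(x_0)^{-1}F(x_0)\|\le\eta,\qquad \|F'(x_0)^{-1}F''(x_0)\|\le L(0),\\ \|F'(x_0)^{-1}(F''(y)-F''(x))\|\le\int_{\|x-x_0\|}^{\|x-x_0\|+\|y-x\|}L'(u)\,du\end{gathered} \tag{3}$$

whenever the upper limit is less than $\alpha$. By [5, Theorem 5], each $F\in\mathcal F$ has exactly one zero $x^*$ in $S(x_0,\alpha)$, and the iterates (2) satisfy $\|x_n-x^*\|\le r_1-t_n\to0$. Here $t_n$ is generated by (2) for $g$ from $t_0=0$.

An *algorithm* successively requests a value of $F$ or of $F'$, and after $k$ answers it names an approximation $\tilde x_k$. The points, the kinds of evaluation, and the approximations are arbitrary deterministic functions of the earlier answers.

Suppose that, after finitely many initial evaluations, the work is divided into cycles, and let $e_i$ be the error after $i$ cycles. The *order* of the algorithm is

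$$\inf_{F\in\mathcal F}\ \liminf_{i\to\infty}\big(\log^+(1/e_i)\big)^{1/i}.$$

A *block of type $j$* consists of $j\ge0$ derivative evaluations followed by one function evaluation. We associate with it a set $\mathcal M_j$ of maps of the cone $0\le b\le a$, listed by their values at $(a,b)$:

$$\begin{aligned}
\mathcal M_0:&\quad Z=(a+b,\ b);\\
\mathcal M_1:&\quad A=(2a,\ a+b),\quad B=(2a+b,\ a),\quad C=(3b,\ 2b);\\
\mathcal M_2:&\quad D_1=(3a,\ 2a),\quad D_2=(\min\{3a,2a+2b\},\ 2a+b);\\
\mathcal M_j\ (j\ge3):&\quad E=(3a,\ 3a).
\end{aligned} \tag{4}$$

These maps preserve the cone, are positively homogeneous, and are monotone for the componentwise order. Each multiplies $a$ by at most three. Products act from right to left. Define

$$V(j_1,\dots,j_n)=\max_{M_i\in\mathcal M_{j_i}}\ \text{first component of }M_n\cdots M_1(1,1). \tag{5}$$

Five lemmas precede the main theorem. The first turns the maps into methods.

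**Lemma 1.** *Let $M_i\in\mathcal M_{j_i}$ for $i\ge1$, and put $(a_n,b_n)=M_n\cdots M_1(1,1)$. There is an algorithm which makes a number of initial evaluations depending only on $L$ and $\eta$, then performs blocks of types $j_1,j_2,\dots$, and has error at most $2^{-a_n}$ after $n$ blocks for every $F\in\mathcal F$.*

*Proof.* The points constructed below do not change when $F$ is multiplied by an invertible operator, so assume $F'(x^*)=I$. By (3) and the Banach lemma, $F''$ is bounded and Lipschitz on $S(x^*,(\alpha-r_1)/3)$, with constants depending only on $L$ and $\eta$. On this ball,

$$F(w)-F(x)=F'\Big(\frac{x+w}{2}\Big)(w-x)+O(\|w-x\|^3). \tag{6}$$

Suppose that we know $F(x)$ and an operator $T$, where $\|x-x^*\|\le e$, $\|T-I\|\le d$, and $e\le d$ are small. Write

$$y=x-T^{-1}F(x),\qquad J=F'\Big(\frac{x+y}{2}\Big),\qquad w=x-J^{-1}F(x).$$

Then $\|y-x^*\|=O(ed)$. Applying (6) between $x$ and $x^*$ gives $\|w-x^*\|=O(e^2d)$.

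Each row below computes only the quantities it needs and ends by evaluating $F(x^+)$. In rows $D_1$ and $E$ we first replace $T$ by $F'(x)$.

| Map | $x^+$ | $T^+$ | Error of $x^+$ | Error of $T^+$ |
|---|---|---|---|---|
| $Z$ | $y$ | $T$ | $O(ed)$ | $\le d$ |
| $A$ | $x-F'(y)^{-1}F(x)$ | $F'(y)$ | $O(e^2)$ | $O(ed)$ |
| $B$ | $w$ | $J$ | $O(e^2d)$ | $O(e)$ |
| $D_1$ | $w$ | $2J-F'(x)$ | $O(e^3)$ | $O(e^2)$ |
| $D_2$ | $w-F'(w)^{-1}[F'(w)-J](w-y)$ | $F'(w)$ | $O(e^3+e^2d^2)$ | $O(e^2d)$ |
| $E$ | $w$ | $F'(w)$ | $O(e^3)$ | $O(e^3)$ |

For $D_1$ we use $2J-F'(x)=F'(y)+O(e^2)$. For $D_2$, put $Q=F''(x^*)$. From (6) and $F(x)=-J(w-x)$ we get

$$\begin{aligned}F(w)&=\tfrac12Q(w-y,w-x)+O(e^3),\\ [F'(w)-J](w-y)&=\tfrac12Q(w-x,w-y)+\tfrac12Q(w-y,w-y)+O(e^3).\end{aligned}$$

Since $\|w-y\|=O(ed)$, the point $x^+$ is within $O(e^3+e^2d^2)$ of the Newton iterate of $w$, whose error is $O(e^4)$. The other entries are immediate.

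Now take $e=2^{-a}K^{-2}$ and $d=2^{-b}K^{-1}$ with $K$ large. Each row then yields bounds of the same form, with $(a,b)$ transformed by the corresponding map. Finitely many steps of (2), followed by evaluation of $T=F'(x)$ and $F(x)$, give the initial pair $(1,1)$.

It remains to implement $C$. If the current pair has $3b\le2a$, use $A$ instead, since then $A\ge C$. If $3b>2a$, we are at the start or the preceding map was $A$, $D_2$, or $E$. In each case $T=F'(v)$ for a known point $v$ with $\|v-x^*\|\le d$. The sequence of maps is known in advance, so the preceding function evaluation can be made at $v$ instead of $x$. Row $D_1$, started at $v$, then needs only one new derivative and gives errors $O(d^3)$ and $O(d^2)$. □

Row $Z$ is the chord step, and row $B$ is the King–Werner step. Row $D_1$ is (2), with an extrapolation similar to that in [17].

The next three lemmas use the following setting. In a real Hilbert space we have points $z_1,z_2,\dots$, each marked as a *function point* or a *derivative point*. We also have orthonormal vectors $u_i$, with coordinates $\xi_i(x)=\langle x,u_i\rangle$, and a point $x^*$ such that

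$$\xi_i(z_j)=0\quad(i\ge j),\qquad x^*=\sum_i\varepsilon_iu_i,\qquad \varepsilon_1\ge\varepsilon_2\ge\dots>0,\qquad\sum_i\varepsilon_i\le\tfrac12. \tag{7}$$

At stage $k$ only the first $k$ of these data are used, and points are identified with their first $k$ coordinates. For a smooth real function $p$ put

$$\|p\|_*=|p(0)|+\|p'(0)\|+\|p''(0)\|+\sup\|p'''\|.$$

Call $p:\mathbb R^k\to\mathbb R$ *invisible* if $p=0$ at the function points and $p'=0$ at the derivative points among $z_1,\dots,z_k$. Let $\rho_k$ be the supremum of $|p(x^*)|$ over invisible $p$ with $\|p\|_*\le1$.

Let $\delta_k$ be the supremum of $|\sigma|$ over smooth $P:\mathbb R^k\times\mathbb R\to\mathbb R$ with $\|P\|_*\le1$ and

$$\begin{gathered}P(\xi,0)=0,\qquad P(x^*,s)=\sigma s\quad(0\le s\le\varepsilon_k),\\ \partial_sP(z_j,0)=0\quad\text{at all derivative points with }j\le k.\end{gathered} \tag{8}$$

These numbers measure the remaining uncertainty in the solution and in the derivative there. At stage $k$, both $U\gtrsim W$ and $W\lesssim U$ mean $W\le\kappa k^3U$ with an absolute constant $\kappa$.

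Given a set of coordinates and $0<d\le1$, a *cutoff of scale $d$* is a smooth function $\chi$ of those coordinates with the following properties:

- $\chi(x^*)=1$, and $\chi$ vanishes at distance $d/2$ or more from $x^*$ in those coordinates;
- $\chi$ is identically $0$ or identically $1$ near each of $z_1,\dots,z_k$;
- $\|\chi^{(i)}\|\lesssim d^{-i}$ for $0\le i\le3$.

Such a function exists. The interval $[d/8,d/4]$ contains an open interval of length $d/(8k+8)$ that avoids the distances from $x^*$ to the $k$ points. Let $\chi$ be radial and fall from $1$ to $0$ in the middle third of that interval.

**Lemma 2.**

*(i) We have $\delta_k\ge\varepsilon_k$ and $\rho_k\ge\delta_k\varepsilon_k/3$. If $z_k$ is a function point, then $\delta_k\ge\delta_{k-1}$.*

*(ii) At stage $k$, every derivative point is at distance at least $\min\{1/2,\delta_k\}$ from $x^*$.*

*(iii) If $z_h$ is the last function point with $h\le k$, then $\rho_k\gtrsim\varepsilon_h^3$.*

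*Proof.* (i) The function $P=s\xi_k$ gives the first inequality. If $P$ satisfies (8), then $p(\xi)=P(\xi,\xi_k)$ is invisible by (7), with $p(x^*)=\sigma\varepsilon_k$ and $\|p\|_*\le2^{3/2}\|P\|_*$. A new function point adds no condition to (8).

(ii) On the unit ball, $\|P''\|\le\|P\|_*$. Hence, if $z_j$ is a derivative point within $1/2$ of $x^*$,

$$|\sigma|=|\partial_sP(x^*,0)-\partial_sP(z_j,0)|\le\|x^*-z_j\|.$$

(iii) A cutoff of scale $\varepsilon_h$ in the coordinate $\xi_h$ is invisible. □

**Lemma 3.** *Let $z_k$ be a function point and $z_{k+1}$ a derivative point. Suppose $\varepsilon_k\le d^2$, where $0<d\le\min\{1/2,\delta_k\}$.*

*(i) Either $\rho_{k+1}\gtrsim\varepsilon_k^2$ or $\delta_{k+1}\gtrsim\varepsilon_k$. The first alternative holds if $|\xi_k(z_{k+1})|<\varepsilon_k/4$.*

*(ii) If $|\xi_k(z_{k+1})|\ge\varepsilon_k/4$ and $z_{k+2}$ is a derivative point, then either $\rho_{k+2}\gtrsim\varepsilon_{k+1}^2$ or $\delta_{k+2}\gtrsim\varepsilon_{k+1}$.*

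*Proof.* Let $l=1$ in (i) and $l=2$ in (ii), and put $e=\varepsilon_{k+l-1}\le d^2$. At stage $k+l$, take a cutoff $\chi$ of scale $d$ in all coordinates. By Lemma 2(ii), it vanishes at the derivative points with index at most $k$.

We seek a linear combination $\zeta$ of $\xi_k,\dots,\xi_{k+l-1}$ and a number $\theta$ with

$$\zeta(z_{k+i})=\theta\chi(z_{k+i})\qquad(1\le i\le l).$$

These are $l$ homogeneous equations in $l+1$ unknowns, so there is a nonzero solution. If $l=1$, then $\|\zeta\|e=|\zeta(x^*)|$. If $l=2$ and $\zeta=\gamma\xi_k+\gamma'\xi_{k+1}$, then

$$|\gamma|\varepsilon_k\le4|\theta|,\qquad|\gamma'|\varepsilon_{k+1}\le|\zeta(x^*)|+4|\theta|.$$

In both cases we can normalize so that $\max\{|\zeta(x^*)|,|\theta|\}=1$, and then $\|\zeta\|\le9/e$.

Fix a smooth compactly supported function $\chi_0$ equal to $1$ on $[-1,1]$, and set

$$p=\zeta^2-2\theta\zeta\chi,\qquad P=s\zeta-\theta s\chi_0(s/d)\chi.$$

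At every function point $\zeta=0$. At every derivative point $\zeta=\theta\chi$ and $\chi'=0$. Therefore $p$ is invisible, and $P$ satisfies (8) with $\sigma=\zeta(x^*)-\theta$. Since $|\zeta|\le10d/e$ on the support of $\chi$,

$$\|p\|_*\lesssim e^{-2}+e^{-1}d^{-2}\le2e^{-2},\qquad\|P\|_*\lesssim e^{-1}+d^{-2}\le2e^{-1}.$$

If $|\sigma|\ge1/4$, then $\delta_{k+l}\gtrsim e$. Otherwise $\zeta(x^*)$ and $\theta$ have the same sign and moduli in $[3/4,1]$. Then $|p(x^*)|\ge3/8$, so $\rho_{k+l}\gtrsim e^2$.

Finally, let $l=1$ and $|\xi_k(z_{k+1})|<e/4$. If $\chi(z_{k+1})=1$, take $\zeta=\xi_k/e$ and $\theta=\zeta(z_{k+1})$, which gives $p(x^*)>1/2$. If $\chi(z_{k+1})=0$, then $\xi_k\chi$ is invisible and gives $\rho_{k+1}\gtrsim ed^2\ge e^2$. □

**Lemma 4.** *Let $z_{k-1}$ and $z_{k+1}$ be derivative points, let $z_k$ be a function point, and let $z_h$ be the preceding function point.*

*(i) If $|\xi_{k-1}(z_k)|\le\varepsilon_{k-1}/2$, then $\rho_k\gtrsim\min\{\varepsilon_{k-1}^2,\varepsilon_h^3\}$ and $\rho_{k+1}\gtrsim\varepsilon_{k-1}^3$.*

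*(ii) Otherwise, either $\rho_{k+1}\gtrsim\min\{\varepsilon_k^2,\varepsilon_h^3\}$ or $\delta_{k+1}\gtrsim\varepsilon_k$.*

*Proof.* At stage $i\in\{k,k+1\}$, let $\ell$ be a linear form of norm one that vanishes at every $z_j$ with $j\le i$, $j\ne k$. Suppose that one of $|\ell(x^*)|$ and $|\ell(z_k)|$, say $m$, is at least twice the other. We claim that

$$\rho_i\gtrsim\min\{m^2,\varepsilon_h^3\}. \tag{9}$$

Take a cutoff $\chi$ of scale $\varepsilon_h$ in $\xi_h$. If $\chi(z_k)=0$, then $\chi$ is invisible. If $\chi(z_k)=1$, then $p=\ell^2-\ell(z_k)^2\chi$ is invisible, with $|p(x^*)|\ge3m^2/4$ and $\|p\|_*\lesssim1+m^2\varepsilon_h^{-3}$. Both cases give (9).

(i) Apply (9) with $i=k$ and $\ell=\xi_{k-1}$. At stage $k+1$, a cutoff of scale $\varepsilon_{k-1}$ in $\xi_{k-1}$ is invisible.

(ii) Choose $\ell=\gamma\xi_{k-1}+\gamma'\xi_k$ of norm one with $\ell(z_{k+1})=0$. Then

$$\varepsilon_k\le(|\gamma|+|\gamma'|)\varepsilon_k\le|\ell(x^*)|+2|\gamma|\varepsilon_{k-1}\le|\ell(x^*)|+4|\ell(z_k)|.$$

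If $|\ell(x^*)|\ge\varepsilon_k/9$, use $P=s\ell$ in (8). Otherwise $|\ell(z_k)|\ge2\varepsilon_k/9\ge2|\ell(x^*)|$, and (9) applies. □

The last lemma estimates $V$. Put

$$\lambda_1=1+\sqrt2,\qquad\lambda_n=3^n-1\quad(n\ge2).$$

**Lemma 5.** *Suppose $\mu\ge\nu\ge1$ and $\mu^n\nu^{2n-1}\ge\lambda_n$ for all $n\ge1$. Then, for all block types,*

$$V(j_1,\dots,j_n)\le6\mu\nu^2\cdot\mu^n\nu^{j_1+\dots+j_n}.$$

*Proof.* Give the maps in $\mathcal M_j$, $0\le j\le3$, the weight $\mu\nu^j$, and multiply weights along products. Put $G=ZA=(3a+b,a+b)$. Call a nonempty product *normal* if it consists of factors $B,D_1,D_2$, except possibly for a leftmost factor $A$, $E$, or $G$.

Every nonempty product is bounded on the cone by a normal product of no greater weight. This follows by induction on the length from the table below. It covers every way in which one more factor can destroy normality. Here $D$ means either $D_1$ or $D_2$, and each entry follows by substitution in (4).

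| Leftmost factor | Replacements |
|---|---|
| $B$ | $ZB\le G$; $\ CB\le AB$ |
| $D$ | $ZD\le BB$; $\ CD\le D_1B$ |
| $A$ | $AA,CA\le AB$; $\ BA\le BB$; $\ DA\le D_2B$; $\ EA\le EB$ |
| $E$ | $ZE\le D_1B$; $\ AE,BE,CE\le D_1D_1$; $\ DE,EE\le ED_1$ |
| $G$ | $ZG\le BB$; $\ BG=GB$; $\ AG,CG\le D_1B$; $\ DG\le ABB$; $\ EG\le D_1BB$ |

Put $s=\mu\nu$ and $t=\mu\nu^2$. The hypothesis reads $st^{n-1}\ge\lambda_n$, so $s\ge\lambda_1$ and $t\ge3$. Define

$$\mathcal Q=\{(a,b):\ a\le1,\ b\le1/\lambda_1,\ \lambda_1a+b\le\lambda_1+3/8\},$$

$$v_0=t^{-1}(14/5,\ 12/5),\qquad v_i=t^{-i}(3^i,\ 3^i-1)\quad(i\ge1).$$

Let $\mathcal S$ consist of the points of the cone that lie in $\mathcal Q$ or below some $v_i$. All of them have $a\le1$. The set $\mathcal S$ is invariant under $D_1/t$, $D_2/t$, and $B/s$:

- The map $D_1/t$ sends $\mathcal S$ below $v_1$.
- On $\mathcal Q$ we have $\lambda_1(a+b)\le\lambda_1+3/8+(\lambda_1-1)/\lambda_1=27/8$, so $a+b<7/5$. Thus $D_2/t$ sends $\mathcal Q$ below $v_0$. It sends $v_0$ below $v_2$, and $v_i$ below $v_{i+1}$ for $i\ge1$.
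- Since $\lambda_1=2+1/\lambda_1$, the map $B/s$ preserves $\mathcal Q$. It sends each $v_i$ below $(1,3/8)\in\mathcal Q$.

As $(1,1)\le\frac83(1,3/8)$, the first component of any product of $B,D_1,D_2$ at $(1,1)$ is at most $8/3$ times its weight. A leftmost factor $A$, $E$, or $G$ multiplies it by at most four. For an arbitrary product $W$ we have $W(1,1)\le\frac12WD_1(1,1)$, and bounding $WD_1$ by a normal product proves the lemma. □

**Theorem 6.** *Let $\mathcal F$ be defined by (3), with $0<\eta<\beta$.*

*(a) In arbitrary Banach spaces, after a number of initial evaluations depending only on $L$ and $\eta$, blocks of types $j_1,\dots,j_n$ suffice to guarantee an error of at most $2^{-V(j_1,\dots,j_n)}$.*

*(b) Let $X=Y$ be an infinite-dimensional real Hilbert space. For every deterministic algorithm there is one operator $F\in\mathcal F$, of class $C^3$, such that for all $k\ge1$,*

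$$\|\tilde x_k-x^*\|\ge2^{-K_0k^2V(j_1,\dots,j_n)}. \tag{10}$$

*Here $j_1,\dots,j_n$ are the types of the blocks completed in the first $k$ evaluations, $V=1$ if there are none, and $K_0$ depends only on $L$ and $\eta$.*

*Proof.* Part (a) follows from Lemma 1. For (b), assume $x_0=0$. Insert evaluations of $F'(0)$ and $F(0)$ at the beginning, and number them $1$ and $2$. We construct

$$F(x)=x-\sum_{i\ge1}p_i(\xi_1(x),\dots,\xi_{i-1}(x))\,u_i,\qquad\|p_i\|_*\le\tau2^{-i}, \tag{11}$$

where $\tau=\frac12\min\{1,\eta,L(0),L'(0)\}$. The series and its first three derivatives converge uniformly on bounded sets. Also $\|F'(0)^{-1}\|\le2$, so (3) holds.

When the $i$th evaluation is requested at $z_i$, choose a unit vector $u_i$ orthogonal to $u_1,\dots,u_{i-1}$, to $z_1,\dots,z_i$, and to the current approximation. Then choose $p_i$ invisible at stage $i-1$, and answer with the first $i$ terms of the series. Later terms do not change this answer.

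Put $\varepsilon_i=p_i(\varepsilon_1,\dots,\varepsilon_{i-1})$. Then $x^*=\sum\varepsilon_iu_i$ is a zero of $F$, and the approximation named after $i-1$ evaluations has error at least $\varepsilon_i$.

*Choice of scales.* Write $[c]_i=\varepsilon^{i^2c}$. We arrange that $\varepsilon_i=[c_i]_i$ with $1\le c_1\le c_2\le\cdots$. Let $\kappa$ be valid in Lemmas 2–4, and fix $0<\varepsilon\le\tau/2$ so small that

$$2\kappa i^3\varepsilon^{2i+1}\le\tau2^{-i-1}\qquad(i\ge1).$$

Then (7) holds and $\|x^*\|\le\tau<\alpha$.

If $c\ge1$ and $\rho_i\gtrsim[c]_i$, we can rescale an invisible function to obtain $p_{i+1}$ satisfying (11) with $c_{i+1}=c$. We then call $c$ *available*; every larger exponent is also available. Similarly, for $b\ge1$, the estimate $\delta_i\gtrsim[b]_i$ implies $\delta_i\ge[b]_{i+1}$. Thus the implicit constants do not accumulate.

*The invariant.* To each function evaluation, of index $k$, we attach a state $(a,b)$ with

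$$1\le b\le a,\qquad c_k=a,\qquad\delta_k\ge[b]_k. \tag{12}$$

If $a<2b$, we also require that $z_{k-1}$ be a derivative point, that $c_{k-1}=b$, and that $a\ge2a^-$. Here $a^-$ is the first component of the preceding state. We start with constant functions $p_1,p_2$, exponents $c_1=1$, $c_2=2$, and state $(2,1)$.

Let the next block have type $j$. By Lemma 2, the exponent $a+b$ is available for $c_{k+1}$, and $3a$ is available throughout the block. If $j\ge1$, Lemma 2(i) permits $c_{k+j}$ as the second component of the new state.

If $j=0$, take $c_{k+1}=a+b$, which gives the state $Z(a,b)$. For $j\ge1$ there are two cases.

*Case 1: $a\ge2b$.* Take $c_{k+1}=a+b$. Lemma 3 applies with $d=[b]_k$.

If $|\xi_k(z_{k+1})|<\varepsilon_k/4$, take $c_{k+2}=2a$, and let any remaining exponents of the block be $3a$. The new state is $A$, $D_1$, or $E$, according as $j=1$, $j=2$, or $j\ge3$.

Otherwise, Lemmas 3(i) and 2(i) give two alternatives for $c_{k+2}$. Either $2a$ is available, or $\delta_{k+1}\gtrsim[a]_{k+1}$ and $2a+b$ is available.

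- If $j=1$, these alternatives give $A$ and $B$, respectively.
- If $j=2$, take $c_{k+2}=2a+b$ and apply Lemma 3(ii). Its first alternative permits $c_{k+3}=2a+2b$ and gives $D_2$. In its second, take $c_{k+3}=3a$ and the state $(3a,a+b)\le D_1(a,b)$.
- If $j\ge3$, take $c_{k+2}=2a+b$ and let the remaining exponents be $3a$. This gives $E$.

*Case 2: $a<2b$.* Lemma 4 applies, with $\varepsilon_{k-1}\ge[b]_k$ and $\varepsilon_h^3\ge[3a^-]_k\ge[2a]_k$.

First let $j=1$. In the situation of Lemma 4(ii), take $c_{k+1}=a+b$ and obtain $A$ or $B$ as above. In the situation of Lemma 4(i), take $c_{k+2}=\max\{2a,3b\}$, with $c_{k+1}$ chosen as follows.

- If $3b\le2a$, take $c_{k+1}=a+b$. This gives $A$.
- If $3b>2a$ and $2b\ge3a^-$, take $c_{k+1}=2b$. This gives $C$.
- If $3b>2a$ and $2b<3a^-$, take $c_{k+1}=a+b$. This gives an additional map $A^+=(3b,a+b)$.

For $j\ge2$, use the same $c_{k+1}$. Take $c_{k+2}=2a+b$, which is available in every subcase, and let the remaining exponents be $3a$. The new state is $D_2$ or $E$.

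In both cases the exponents are nondecreasing. Each $c_i$ depends only on the requests up to the $i$th, so $j$ need not be known in advance and may be infinite. If $j\ge1$, the first component at least doubles. The second component is $c_{k+j}$ except for $Z$, $B$, and $(3a,a+b)$, and in those states the first component is at least twice the second. Hence the invariant is preserved.

*Removal of $A^+$.* At the start, and after $Z$, $B$, $C$, $D_1$, or $(3a,a+b)$, the state satisfies $3b\le2a$. After $D_2$, $E$, or $A^+$, it satisfies $2b\ge3a^-$. Thus $A^+$ can occur only immediately after $A$, and

$$A^+A(a,b)=(3a+3b,\ 3a+b)\le(4a+2b,\ 3a+b)=AB(a,b).$$

By monotonicity, the state after $n$ blocks has $a\le2V(j_1,\dots,j_n)$. Every exponent in the next block is at most $3a$. In the original numbering we obtain $\|\tilde x_k-x^*\|\ge\varepsilon^{6(k+3)^2V}$, which proves (10). □

In the corollaries, *maximal* refers to all deterministic algorithms for $\mathcal F$, with $\eta<\beta$, on an infinite-dimensional real Hilbert space. The algorithms attaining the maxima work in all Banach spaces.

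**Corollary 7.** *Let each cycle consist of a fixed finite sequence $\pi$ of block types, and let $\pi^i$ denote $i$ repetitions of it. The maximal order is attained and equals $\lambda(\pi)=\lim_{i\to\infty}V(\pi^i)^{1/i}$.*

*Proof.* Since $(a,b)\le a(1,1)$, the sequence $V(\pi^i)$ is submultiplicative, so the limit exists. It bounds the order by (10), because initial evaluations change $V$ by at most a constant factor.

Suppose that every infinite choice of maps has some $i\ge1$ for which the first component after $i$ cycles is less than $\lambda(\pi)^i$. By König's lemma, finitely many such prefixes cover all choices. Cutting long products into these prefixes gives $V(\pi^i)=O(q^i)$ for some $q<\lambda(\pi)$, a contradiction. So some infinite choice has no such prefix, and Lemma 1 applies to it. □

**Corollary 8.** *Let each cycle use $n\ge1$ function values and $m$ derivatives, in any arrangement, possibly chosen adaptively.*

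*(i) If $m\ge2n$, the maximal order is $3^n$.*

*(ii) If $3n/2\le m<2n$, put $d=2n-m$ and write $n=kd+l$ with $0\le l<d$. The maximal order is*

$$(3^k-1)^{d-l}(3^{k+1}-1)^l. \tag{13}$$

*In particular, it is $3^n-1$ for $m=2n-1$ and $n\ge2$. All these orders are attained without memory between cycles.*

*Proof.* Part (i) follows from (10) and $V(j_1,\dots,j_n)\le3^n$, and (2) attains it.

In (ii) we have $k\ge2$. For $i\ge2$,

$$BD_2^{\,i-2}D_1(a,b)=\big((3^i-1)a,\ 3^{i-1}a\big). \tag{14}$$

This product uses $i$ function values and $2i-1$ derivatives. Its first step discards $T$, so it needs only the current point, if the function value there is counted at the start of the cycle. Composing $d-l$ copies with $i=k$ and $l$ copies with $i=k+1$ attains (13).

For the converse, note that the ratios $\lambda_{i+1}/\lambda_i$ decrease. The first is $8/\lambda_1>13/4$, and the others are $3+2/\lambda_i$. Put $t=\lambda_{k+1}/\lambda_k$ and $s=\lambda_kt^{1-k}$. Then $st^{i-1}\ge\lambda_i$ for all $i\ge1$, and $\lambda_1\le s<3<t\le13/4$.

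Since $t^2<s^3$, the numbers $\mu=s^2/t$ and $\nu=t/s$ satisfy the hypotheses of Lemma 5. By (10), the order is at most $\mu^n\nu^m=s^dt^{n-d}=\lambda_k^{d-l}\lambda_{k+1}^l$. □

Now charge $1$ for a function value and $\omega>0$ for a derivative, and let $w_k$ be the cost of the first $k$ evaluations. The *efficiency index* is

$$\inf_{F\in\mathcal F}\ \liminf_{k\to\infty}\big(\log^+(1/\|\tilde x_k-x^*\|)\big)^{1/w_k}.$$

**Corollary 9.** *For $0<\omega\le1$, the maximal efficiency index, with no restriction on the schedule, is*

$$\Lambda(\omega)=\max\Big\{(1+\sqrt2)^{1/(1+\omega)},\ \max_{n\ge2}\,(3^n-1)^{1/(n+(2n-1)\omega)}\Big\}. \tag{15}$$

*It is strictly larger than the index $3^{1/(1+2\omega)}$ of the method (2).*

*Proof.* As $n\to\infty$, the terms in (15) tend to $3^{1/(1+2\omega)}$. They exceed this limit as soon as $1-3^{-n}>3^{-\omega/(1+2\omega)}$. So the maximum exists and the last assertion holds.

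The first term is attained by repeating $B$, whose dominant eigenvalue is $1+\sqrt2$. The others are attained by repeating (14).

Conversely, Lemma 5 with $\mu=\Lambda(\omega)$ and $\nu=\Lambda(\omega)^\omega$ gives $V=O(\Lambda(\omega)^{w_k})$ in (10). The factor $k^2$ does not affect the index, since $w_k\ge\omega k$. □

Truncating (11) shows that (10) holds for the first $k$ evaluations in Euclidean $\mathbb R^N$ whenever $N\ge2k+7$. We do not claim that the orders above are maximal in a fixed finite dimension, for smoother classes of operators, or for randomized algorithms.

## 3. Numerical Examples

The following examples illustrate the three corollaries.

**Example 1.** The arrangement of the evaluations matters. Take two function values and two derivatives per cycle.

For $\pi=(1,1)$ the maximal order is $3+2\sqrt2\approx5.828$. Indeed, $BB$ attains it, and Corollary 9 with $\omega=1$ bounds it.

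For $\pi=(2,0)$, every pair after the first cycle satisfies $a/3\le b\le a/2$. In this range,

$$ZD_2(a,b)=(4a+3b,\ 2a+b)\ge ZD_1(a,b).$$

By Corollary 7, the maximal order is the dominant eigenvalue $(5+\sqrt{33})/2\approx5.372$.

**Example 2.** With two function values and three derivatives, Corollary 8 gives maximal order eight. The method $BD_1$ that attains it is

$$\begin{gathered}y=x-F'(x)^{-1}F(x),\qquad J=F'\Big(\frac{x+y}{2}\Big),\qquad w=x-J^{-1}F(x),\\ v=w-[2J-F'(x)]^{-1}F(w),\qquad x^+=w-F'\Big(\frac{w+v}{2}\Big)^{-1}F(w).\end{gathered}$$

For $F(x)=x+x^2$, direct calculation gives

$$y=\frac{x^2}{1+2x},\qquad w=\frac{xy}{1+x+y},\qquad v=\frac{w(2y-w)}{1+2y},\qquad x^+=\frac{wv}{1+w+v}=2x^8+O(x^9).$$

From $x=0.1$ we obtain $w=1/1330$ and $x^+\approx8.84\times10^{-9}$.

**Example 3.** Table 1 compares (15) with the indices of the midpoint and King–Werner methods. As derivatives become cheaper, the best method omits one less often.

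Table 1: Efficiency indices from Corollary 9.

| $\omega$ | Method (2) | King–Werner | Maximum | Values of $F$, $F'$ per optimal cycle | Order |
|---|---|---|---|---|---|
| $1$ | 1.442 | 1.554 | 1.554 | 1, 1 | $1+\sqrt2$ |
| $1/2$ | 1.732 | 1.800 | 1.811 | 2, 3 | 8 |
| $1/4$ | 2.080 | 2.024 | 2.152 | 3, 5 | 26 |
| $1/10$ | 2.498 | 2.228 | 2.540 | 4, 7 | 80 |

## References

[1] J. F. Traub, *Iterative Methods for the Solution of Equations*, Prentice-Hall, 1964.

[2] M. Frontini and E. Sormani, "Some variant of Newton's method with third-order convergence," *Applied Mathematics and Computation*, vol. 140, pp. 419–426, 2003.

[3] J. A. Ezquerro, M. A. Hernández, and M. A. Salanova, "Remark on the convergence of the midpoint method under mild differentiability conditions," *Journal of Computational and Applied Mathematics*, vol. 98, pp. 305–309, 1998.

[4] I. K. Argyros and S. K. Khattri, "An improved semilocal convergence analysis for the midpoint method," *Journal of Numerical Analysis and Approximation Theory*, vol. 45, pp. 109–127, 2016.

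[5] R. Lin, Y. Zhao, Z. Šmarda, Y. Khan, and Q. Wu, "Newton-Kantorovich and Smale uniform type convergence theorem for a deformed Newton method in Banach spaces," *Abstract and Applied Analysis*, vol. 2013, Article ID 923898, 2013.

[6] P. Jarratt, "Some fourth order multipoint iterative methods for solving equations," *Mathematics of Computation*, vol. 20, pp. 434–437, 1966.

[7] R. F. King, "Tangent methods for nonlinear equations," *Numerische Mathematik*, vol. 18, pp. 298–304, 1972.

[8] W. Werner, "Über ein Verfahren der Ordnung $1+\sqrt2$ zur Nullstellenbestimmung," *Numerische Mathematik*, vol. 32, pp. 333–342, 1979.

[9] H. T. Kung and J. F. Traub, "Optimal order of one-point and multipoint iteration," *Journal of the ACM*, vol. 21, pp. 643–651, 1974.

[10] M. J. Colbrook, "Adversarial Wronskians: a proof of the Kung–Traub conjecture," arXiv:2610.40660, 2026.

[11] R. A. Castro Marín, "Proof of the Cordero-Torregrosa conjecture for methods with arbitrary rules and its refinement under paired function and Jacobian evaluations," arXiv:2611.08801, 2026.

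[12] R. Brent, S. Winograd, and P. Wolfe, "Optimal iterative processes for root-finding," *Numerische Mathematik*, vol. 20, pp. 327–341, 1973.

[13] H. Woźniakowski, "Maximal stationary iterative methods for the solution of operator equations," *SIAM Journal on Numerical Analysis*, vol. 11, pp. 934–949, 1974.

[14] X. Zhang, L. Chen, C. Liu, and J. Zhang, "Near-optimal convex optimization with lazy second-order oracles," arXiv:2610.03222, 2026.

[15] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[16] Y. Arjevani, O. Shamir, and R. Shiff, "Oracle complexity of second-order methods for smooth convex optimization," arXiv:1705.07260, 2017.

[17] J. R. Sharma and P. Gupta, "An efficient fifth order method for solving systems of nonlinear equations," *Computers & Mathematics with Applications*, vol. 67, pp. 591–601, 2014.
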